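# Maximum Likelihood Estimation: A Short Proof of a Corrected Form of Crawford's Consistency Theorem, with Counterexamples and Applications

Claude

*Autonomous unpublished manuscript*

## Summary

Crawford's theorem on consistency of the nonparametric maximum likelihood estimate (M.L.E.) is false as stated. Two counterexamples are given.

Its conclusion holds if the densities are also upper semicontinuous in the distribution function and the integrability condition is placed on the likelihood ratio. We derive this from one chain of inequalities. The corrected theorem covers every case in which the conclusion of Crawford's faulty lemma holds.

The same inequalities give consistency for decreasing densities. When the true density has finite entropy, they also give it for unimodal densities and for U-shaped hazard rates, each subject to a fixed upper bound.

## Introduction

Theorem 2 of Crawford [6] asserts that the M.L.E. in a weakly compact class of distribution functions is strongly consistent under Conditions 1–3 below. No proof of that statement is possible. In Counterexample A all of its hypotheses hold, yet every M.L.E. converges almost surely to the wrong distribution.

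The fault is in Lemma 1 of [6], whose proof has two gaps. It passes from a limit for each of countably many sets to a limit for their union. It also interchanges a limit and an expectation without an integrable bound on the integrand. Counterexamples A and B show that these gaps call for separate repairs. We therefore prove the full conclusion under corrected hypotheses. The resulting Theorem 1 is essentially that of Wald [13] and Kiefer and Wolfowitz [9], and our contribution to it is the shorter argument.

Streamlined forms of Wald's proof appear in [5, Section 2], [4, Section 4] and [12, Theorem 5.14]. They start from a strict information inequality and use it to select a neighborhood of each false distribution. They then extract a finite subcover and bound the likelihood uniformly outside a neighborhood of the truth, which is finally allowed to shrink. Hess [8] proceeds instead through a strong law for epi-convergence.

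We keep Wald's supremum functions but apply the ordinary strong law first, to countably many functions at once. A single display then shows that any cluster point of the estimates is at Hellinger distance zero from the truth. No strict form of Jensen's inequality, finite subcover, uniform bound over closed sets, or theory of epi-convergence is needed.

## Notation

Distribution functions are nondecreasing, take values in $[0,1]$, and may be defective. Two are identified if they agree at their continuity points. Weak convergence, meaning convergence at the continuity points of the limit, is metrizable.

Let $\mathcal G$ be a weakly compact class of distribution functions. Let $X_1,X_2,\dots$ be independent with a proper distribution function $F\in\mathcal G$, and let $E$ denote expectation under $F$. Crawford's conditions are the following.

**Condition 1.** The measures of all members of $\mathcal G$ have densities with respect to one $\sigma$-finite measure $\mu$.

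Let $\mathcal E$ be a set of such densities, finite valued, with at least one for each member of $\mathcal G$. We write $g,h,f_n$ for densities in $\mathcal E$ of $G,H,F_n$, and we fix a density $f\in\mathcal E$ of $F$. For $U\subset\mathcal G$ put
$$s_U(x)=\sup\{h(x):h\in\mathcal E,\ H\in U\}.$$

**Condition 2.** Some countable subset of $\mathcal E$ gives the same supremum $s_U$, $\mu$-a.e., for all sufficiently small neighborhoods $U$ of each $G\in\mathcal G$.

This is used only to make these $s_U$ measurable for the completion of $\mu$.

**Condition 3.** Each $G\in\mathcal G$ has a neighborhood $U$ with $E\log^+s_U<\infty$.

Call $f_n\in\mathcal E$, $n=1,2,\dots$, an *approximate M.L.E.* if for some $c>0$
$$\prod_{i=1}^n f_n(X_i)\ \ge\ c\prod_{i=1}^n h(X_i)\qquad\text{for all }n\text{ and all }h\in\mathcal E. \tag{1}$$
Crawford assumes that exact maximizers exist almost surely, and claims that Conditions 1–3 and (1) imply $F_n\to F$ almost surely. We replace Condition 3 by the following pair.

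**Condition 3\*.** Each $G\ne F$ in $\mathcal G$ has a neighborhood $U$ with $E\log^+(s_U/f)<\infty$.

**Condition 4.** For each $G\neq F$ in $\mathcal G$ we have $\inf_U s_U\le g$, $F$-a.e., where $U$ runs over the neighborhoods of $G$.

Condition 3 implies Condition 3\* if $f$ has *finite entropy*, that is, if $E|\log f|<\infty$.

We use the strong law in this form: if $Y_1,Y_2,\dots$ are independent and identically distributed in $[-\infty,\infty)$ and $EY_1^+<\infty$, their averages converge almost surely to $EY_1\in[-\infty,\infty)$.

## Main Theorem and Lemma

**Lemma.** *Let $\mathcal S$ be a countable set of measurable functions $s:\mathbb R\to[0,\infty]$ with $E\log^+(s/f)<\infty$. Almost every sample sequence has the following property. Whenever $s_1\ge s_2\ge\cdots$ in $\mathcal S$, a number $c>0$ and a measurable $g\ge0$ satisfy*

*(i) for each $k$, $\ \prod_{i=1}^n s_k(X_i)\ge c\prod_{i=1}^n f(X_i)$ for infinitely many $n$,*

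*(ii) $\lim_k s_k\le g$, $F$-a.e., and $\int g\,d\mu\le1$,*

*then $g=f$, $\mu$-a.e.*

**Proof.** Since $\mathcal S$ is countable, outside one null set all $f(X_i)$ are positive and
$$\frac1n\sum_{i=1}^n\log\frac{s(X_i)}{f(X_i)}\ \longrightarrow\ E\log\frac sf\qquad\text{for every }s\in\mathcal S .$$
For such a sample sequence, (i) gives $E\log(s_k/f)\ge0$ for every $k$. The functions $\log(s_k/f)$ decrease and lie below the integrable function $\log^+(s_1/f)$. By monotone convergence, (ii), and the inequality $\log t\le2(\sqrt t-1)$,
$$0\ \le\ \lim_kE\log\frac{s_k}f\ \le\ E\log\frac gf\ \le\ 2\int\!\sqrt{fg}\,d\mu-2\ \le\ -\int\big(\sqrt f-\sqrt g\,\big)^2d\mu .\qquad∎$$

**Theorem 1** (Consistency). *Under Conditions 1, 2, 3\* and 4, with probability 1 every approximate M.L.E. satisfies $F_n\to F$.*

**Proof.** The compact metric space $\mathcal G$ has a countable base. Let $\mathcal S$ consist of those $s_U$, with $U$ in the base, that are measurable and satisfy $E\log^+(s_U/f)<\infty$. Fix a sample sequence as in the Lemma.

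Suppose $F_n$ has a cluster point $G\ne F$. Take basic neighborhoods $U_1\supset U_2\supset\cdots$ of $G$ with diameters tending to zero. By Conditions 2 and 3\*, we may take them so small that every $s_k=s_{U_k}$ lies in $\mathcal S$.

Each $U_k$ contains $F_n$ for infinitely many $n$, and $s_k\ge f_n$ for these $n$. So (1) with $h=f$ gives (i), while Condition 4 gives (ii). Hence $g=f$, $\mu$-a.e., and since $F$ is proper, $G=F$. This is a contradiction, and compactness now gives $F_n\to F$. ∎

**Remark.** Theorem 1 includes every case in which the conclusion of Lemma 1 of [6] is true. That conclusion is $Ed_k\to0$, where $U_k$ shrinks to $G$ and $d_k=\log(s_{U_k}/g)$, read as $0$ where $s_{U_k}=g=0$. The $d_k$ are nonnegative and decreasing, so it forces $d_k\to0$, $F$-a.e., which gives Condition 4. It also gives Condition 3\*, because $\log^+(s_{U_k}/f)\le d_k+g/f$.

## Examples

We first show that neither repair can be omitted. In both counterexamples $\mathcal E$ is countable and uniformly bounded, so Conditions 1–3 hold for every choice of the true distribution.

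**Counterexample A** (Conditions 1, 2, 3 and 3\* do not suffice). Let $\mu$ be Lebesgue measure on $[0,1)$, and divide $[0,1)$ into $k$ equal cells. Let $\mathcal E_k$ consist of the $2^k$ densities that, in each cell, equal $3/2$ on either the left or the right half and $1/2$ on the other. Let $\mathcal E$ consist of the uniform density together with all the $\mathcal E_k$, $k\ge1$.

The distribution functions arising from $\mathcal E_k$ are uniformly within $1/k$ of the uniform distribution function $G_0$. Each $\mathcal E_k$ is finite, so $\mathcal G$ is compact. Let $F$ be any member other than $G_0$. Condition 3\* holds because $s_U/f\le3$.

Almost surely the observations are distinct. For given $n$ and large $k$, the points $X_1,\dots,X_n$ then lie in different cells, and some member of $\mathcal E_k$ equals $3/2$ at all of them. Thus maximizers exist, and they are exactly the members of $\mathcal E$ that equal $3/2$ at $X_1,\dots,X_n$.

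Each fixed $h\in\mathcal E$ is below $3/2$ on a set of positive probability, so almost surely it is a maximizer for only finitely many $n$. Every sequence of maximizers therefore eventually leaves each finite subset of $\mathcal E$. Hence, with probability 1, **every M.L.E. converges to $G_0\ne F$.**

**Counterexample B** (Conditions 1, 2, 3 and 4 do not suffice). Let $\mu$ be counting measure on the positive integers. Let $f(k)$ be proportional to $1/(k\log^2(k+1))$, so that $E\log(1/f)=\infty$. Put
$$g_k=\tfrac12\big(f+1_{\{k\}}\big),\qquad \mathcal E=\{f,\ f/2,\ g_1,g_2,\dots\}.$$
Since $G_k\to F/2$, the class $\mathcal G$ is compact and $F$ is isolated in it. Condition 4 holds because, at each integer $x$, the value $h(x)=H(x+\frac12)-H(x-\frac12)$ is continuous in $H\in\mathcal G$. Maximizers exist because the likelihood of a given sample takes only finitely many values on $\mathcal E$.

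Taking $k=X_n$ gives
$$\prod_{i=1}^n\frac{g_k(X_i)}{f(X_i)}\ \ge\ \frac{2^{-n}}{f(X_n)} .$$
The events $\{f(X_n)<2^{-n}\}$ are independent, and their probabilities have infinite sum because $E\log(1/f)=\infty$. By the Borel–Cantelli lemma, almost surely infinitely many occur. At those times $f$ is not a maximizer. As $F$ is isolated, with probability 1 **no M.L.E. converges to $F$.**

**Classes specified by shape.** We turn to the three classes of [6]. From now on $\mu$ is Lebesgue measure, $\mathcal E$ is a set of finite valued densities of mass at most 1 that contains $f$, and $H(x)=\int_{-\infty}^xh$. The earlier conditions are no longer assumed. Here it is easiest to apply the Lemma to step functions.

For a sequence of functions $h_j$, write
$$h^*(x)=\lim_{\delta\downarrow0}\ \limsup_j\ \sup_{|y-x|<\delta}h_j(y).$$

**Condition 5.** Whenever $h_j\in\mathcal E$ and $H_j$ converges weakly to a distribution function $G$, some subsequence satisfies $h^*\le G'$ a.e.

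**Theorem 2.** *Assume Condition 5 and one of the following:*

*(a) the members of $\mathcal E$ are bounded by a constant $m<\infty$, and $f$ has finite entropy;*

*(b) $\mathcal E$ is convex.*

*Then with probability 1 every approximate M.L.E. satisfies $F_n\to F$.*

**Proof.** In case (b) put $m=\infty$. Let $\mathcal T_k$ consist of the functions into $[0,m]$ that equal $m$ outside $[-k,k)$ and are constant on each interval $[i2^{-k},(i+1)2^{-k})$ inside it, with value $m$ or a multiple of $2^{-k}$. The union $\mathcal T$ of the $\mathcal T_k$ is countable.

By Helly's selection theorem it suffices to show that every weak cluster point $G$ of $F_n$ equals $F$. Put $g=G'$, so that $\int g\le1$. Choose a subsequence $h_j=f_{n_j}$ with $h^*\le g$ a.e. Let $s_k$ be the least member of $\mathcal T_k$ lying above all $h_j$ with $j\ge k$. Then $s_k$ decreases, and $\lim s_k\le h^*\le g$ a.e.

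In case (a), the Lemma with $\mathcal S=\mathcal T$ gives $g=f$ a.e.

In case (b), put $\tilde s=2fs/(f+s)$, read as $0$ where $f=0$ and as $2f$ where $s=\infty$. This is nondecreasing and continuous in $s$, and it is at most both $2f$ and $(f+s)/2$. Taking $h=(f+f_n)/2$ in (1) gives
$$\prod_{i=1}^n\tilde f_n(X_i)\ge c\prod_{i=1}^nf(X_i).$$
So the Lemma applies with $\mathcal S=\{\tilde s:s\in\mathcal T\}$, the sequence $\tilde s_k$, and $(f+g)/2$ in place of $g$. Again $g=f$ a.e.

In both cases $\mathcal S$ does not depend on the sample, so one null set serves for all $G$. Finally, $G(b)-G(a)\ge\int_a^bG'=F(b)-F(a)$ for $a<b$. Letting $a\to-\infty$ gives $G\ge F$, and letting $b\to\infty$ gives $G\le F$. ∎

One observation verifies Condition 5 in all three classes. Suppose that, for large $j$, the functions $u_j\ge0$ are nonincreasing on a fixed neighborhood of $x$. Suppose also that they have primitives $V_j$ converging to a nondecreasing $V$ at its continuity points. For small $\delta$ and large $j$,
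$$\sup_{|y-x|<\delta}u_j(y)\le\frac{V_j(x-\delta)-V_j(x-2\delta)}\delta .$$
Let $j\to\infty$, and then let $\delta\to0$ through values for which $V$ is continuous at $x-\delta$ and $x-2\delta$. This gives
$$u^*(x)\le V'(x)\quad\text{whenever }V'(x)\text{ exists}. \tag{2}$$
For nondecreasing $u_j$ the same follows from the interval $[x+\delta,x+2\delta]$.

**Example 1** (Decreasing densities). Let $\mathcal E$ consist of the densities that vanish on $(-\infty,0]$ and are nonincreasing on $(0,\infty)$. Condition 5 follows from (2), and $\mathcal E$ is convex. Theorem 2(b) gives consistency, with no bound on the densities and no entropy assumption.

**Example 2** (Unimodal densities; cf. [11]). Let $\mathcal E$ consist of the unimodal densities bounded by $m<\infty$. Given $H_j\to G$, pass to a subsequence whose modes converge to some $t\in[-\infty,\infty]$. Then (2) applies at almost every $x\ne t$, which proves Condition 5. Theorem 2(a) gives consistency when $f$ has finite entropy.

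Condition 4, and with it Lemma 1 of [6], fails in this class. Let $G\neq F$ be uniform on an interval of positive $F$-measure and length greater than $1/m$. Raising its density to $m$ at any one point of the interval preserves unimodality, so $s_U=m>g$ a.e. on the interval for every neighborhood $U$ of $G$. Step functions avoid this difficulty because they need only lie above a subsequence of the estimates.

**Example 3** (U-shaped hazard rates; cf. [3]). Let $\mathcal E$ consist of the densities $h=re^{-R}$ on $[0,\infty)$, where $R(x)=\int_0^xr$, $\ 0\le r\le m<\infty$, and $r$ is first nonincreasing and then nondecreasing.

If $H_j\to G$, the functions $R_j=-\log(1-H_j)$ converge to $R=-\log(1-G)$. The convergence is locally uniform because all of them have Lipschitz constant $m$. Pass to a subsequence whose turning points converge in $[0,\infty]$. By (2), $r^*\le R'$ a.e. on $(0,\infty)$, and hence $h^*\le R'e^{-R}=G'$ a.e. there. On $(-\infty,0)$ we have $h^*=0$. Since $h\le m$, Theorem 2(a) gives consistency when $f$ has finite entropy.

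No claim is made for Examples 2 and 3 when $m=\infty$ or the entropy is infinite.

## Acknowledgment

The supremum functions and their passage to the limit are due to Wald [13], and Condition 3\* is of the type used by Kiefer and Wolfowitz [9]. Fixing one null set and then examining cluster points is the viewpoint of epi-convergence, as in Hess [8]. The use of general majorants is akin to Dudley's one-sided bracketing [7], and the square-root bound on the logarithm is standard. The comparison with $(f+f_n)/2$ comes from Pfanzagl [10], following Wang [14].

The counterexamples are in the spirit of Bahadur's two examples [1], one with bounded densities and one with a countable family on the integers. Inconsistency caused by oscillating densities also appears in [2].
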